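# Nonlinear Multi–task Kernels Have Maximal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which relations between tasks are imposed by the matrix–valued polynomial kernel $(B_\ell x,B_k t)^r$ and by its Gaussian counterpart, where the $B_\ell$ are generic $p\times d$ matrices. We prove that the polynomial hypothesis space has the largest dimension that counting allows, for every number of tasks and every degree, provided that $p\ge C_\varepsilon d^{1+\varepsilon}$. For a fixed degree $p\ge C_rd$ suffices, while the statement fails at $p=2d-1$. This extends the Hartshorne–Hirschowitz theorem from lines to linear spaces of any dimension, and proves a conjecture of Carlini, Catalisano and Geramita in these ranges. We deduce the exact number of examples needed by minimal norm interpolation and a sharp threshold for transfer to new tasks.

## 1 Introduction

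This paper concerns the hypothesis spaces of nonlinear multi–task kernels. Micchelli and Pontil [14] describe a linear kernel for $n$ tasks by one matrix $B_\ell$ per task. From it they obtain the kernels

$$K_{\ell k}(x,t)=(B_\ell x,B_kt)^r\qquad\text{and}\qquad K_{\ell k}(x,t)=\exp(-\sigma\|B_\ell x-B_kt\|^2).\tag{1.1}$$

They explain how the linear kernel couples the tasks, but not how much of this coupling survives the nonlinear step. One would like to know when the tasks constrain each other, how many examples this saves, and when old tasks determine a new one. For separable kernels such questions reduce to a single $n\times n$ matrix, see [4]. For kernels like (1.1), universality is studied in [8].

Let $B_\ell$ be a $p\times d_\ell$ matrix with $1\le d_\ell\le d$. Write $D_r(p)=\binom{p+r-1}{r}$ for the dimension of the space of forms of degree $r$ in $p$ variables. The reproducing kernel Hilbert space (RKHS) $\mathcal H_r$ of the polynomial kernel consists of the tuples $(F\circ B_1,\dots,F\circ B_n)$, where $F$ is such a form. We prove that, generically,

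$$\dim\mathcal H_r=\min\Big\{D_r(p),\ \sum_{\ell=1}^nD_r(d_\ell)\Big\}\tag{1.2}$$

for all $n$ and $r$ when $p\ge C_\varepsilon d^{1+\varepsilon}$, and for all $n$ when $p\ge C_rd$. Thus a set of tasks either satisfies no relation at all, or determines $F$ and with it every other task.

The left side of (1.2) is the Hilbert function of a generic union of linear spaces. For projective lines, that is, $d_\ell=2$ and $p\ge4$, formula (1.2) is the theorem of Hartshorne and Hirschowitz [13]. Carlini, Catalisano and Geramita [9] conjectured it whenever the projective spaces are pairwise disjoint, in particular for $p\ge2d$. Known cases include lines together with one or a few planes [5, 9], degree two [10], and degrees $r\ge n$ [11]. The method of [6] applies when the two terms in (1.2) are far enough apart. As far as we know, the formula for all $n$ and $r$ was open even for planes, in every ambient dimension covered by the conjecture. We do not reach the conjectured bound $2d$.

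Section 2 restates (1.2) as a problem of placing subspaces. Section 3 solves it in high degree and in bounded degree. Section 4 joins these two cases and gives the consequences for learning.

## 2 RKHS of polynomial multi–task kernels

### 2.1 Feature map

We regard the symmetric power $S^rV$ as the space of forms of degree $r$ in a basis of $V$, and call the basis vectors *variables*. Task $\ell$ has the feature map $x\mapsto(B_\ell x)^r\in S^r\mathbb R^p$. Since $r$-th powers span a symmetric power, $\dim\mathcal H_r$ is the rank of the map

$$\bigoplus_\ell S^r\mathbb R^{d_\ell}\to S^r\mathbb R^p$$

induced by the $B_\ell$. Its minors are real polynomials in the entries of the $B_\ell$. It is therefore enough to attain (1.2) with complex matrices, and we work over $\mathbb C$ until section 4.2. We often use the fact that finitely many nonzero polynomials are simultaneously nonzero at a generic point.

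### 2.2 Patches and limits

**Definition 1** *A patch of width at most $d$ for $P=S^{\gamma_1}V_1\otimes\dots\otimes S^{\gamma_k}V_k$ is a subspace $E\subseteq S^{\gamma_1}\mathbb C^d\otimes\dots\otimes S^{\gamma_k}\mathbb C^d$. Its mass is its dimension. A placement is a map $E\to P$ induced by linear maps $\mathbb C^d\to V_s$. A family of patches is independent, spanning or perfect if, for some placements, the map $\bigoplus E_\ell\to P$ is injective, surjective or bijective, respectively.*

A nonzero patch of width one is a *point*. The placements of a point span $P$, so points can complete any independent family to a perfect one.

If $V=\bigoplus V_s$, then $S^rV$ is the direct sum of the *pieces* $P_\gamma=\bigotimes S^{\gamma_s}V_s$ with $\sum\gamma_s=r$. We regard $E\subseteq S^r\mathbb C^d$ as a patch for $P_\gamma$ by sending $f$ to the part of multidegree $\gamma$ of $f(x^{(1)}+\dots+x^{(k)})$. This map is injective, because identifying the $x^{(s)}$ returns a nonzero multiple of $f$. The placements of $E$ in $P_\gamma$ are exactly the $P_\gamma$–components of its placements in $S^rV$.

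We construct placements through limits, in the spirit of [12, 13]. Suppose that $\Phi_\tau$ is given by placements depending on $\tau>0$, and that $L_\tau\Phi_\tau R_\tau\to\Phi_0$ as $\tau\to0$, with $L_\tau$ and $R_\tau$ invertible. Then $\operatorname{rank}\Phi_\tau\ge\operatorname{rank}\Phi_0$ for small $\tau$. Below, $L_\tau$ multiplies each piece by a power of $\tau$, and $R_\tau$ divides each basis vector by the lowest power of $\tau$ in its image.

If the variables are multiplied by powers of $\tau$ with rationally independent exponents, every subspace tends to one spanned by monomials. So we may always replace a patch by a *monomial* patch of the same mass.

**Definition 2** *A family for $S^r\mathbb C^p$ is admissible of type $(p,r,d)$ if its total mass is $D_r(p)$ and it consists of full patches $S^r\mathbb C^e$, $1\le e\le d$, and of monomial patches of width at most $2d$, called exceptional. It is good if it is perfect for a placement that maps the variables of all exceptional patches into one hyperplane.*

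If the patches $S^r\mathbb C^{d_\ell}$ have total mass below $D_r(p)$, we add points. If the mass is larger, we discard patches and shrink one more to a monomial subspace. Hence (1.2) follows once we prove goodness for admissible families with at most one exceptional patch, of mass at most $D_r(d)$. The case $r=1$ is immediate, so we assume $r\ge2$.

## 3 Construction of placements

### 3.1 High degree

The first lemma is a version, for unequal subspaces, of the stationarity argument in [2, 6, 15].

**Lemma 1** *Let $G=\prod GL(V_s)$ act on $P=\bigotimes S^{\gamma_s}V_s$. If $E_1,\dots,E_n\subseteq P$ have dimensions at most $W$ and total dimension at most $\dim P-W^2$, then generic translates $g_\ell E_\ell$ are independent.*

PROOF. Otherwise there is a $k$ such that $F(g)=E_k\cap U(g)$ is nonzero for generic $g$, where $U(g)=\sum_{\ell<k}g_\ell E_\ell$.

If $F(g)$ is not generically constant, it varies with some single $g_j$ when the other arguments are generic. Adding another generic translate of $E_j$ to the sum $U$ then increases $\dim F$. After at most $W-1$ such additions, $F$ is therefore a constant nonzero subspace.

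Since $U(hg)=hU(g)$ for $h\in G$, the generic $U(g)$ now contains all translates of $F$. These span $P$, because $P$ is irreducible. But $\dim U\le\dim P-W^2+(W-1)W<\dim P$, a contradiction. ∎

To fill the remaining $W^2$ dimensions we let pairs of patches touch, so that each pair releases a point. The idea goes back to the colliding lines of [13].

**Proposition 1** *Let $p\ge4d$ and let $W\ge2D_r(d)$ be an integer. An admissible family with $N$ exceptional patches, each of mass at most $W$, is good if*

$$D_r(\lfloor p/2\rfloor)\ge4W^3+(N+1)W.\tag{3.3}$$

PROOF. Split $\mathbb C^p=V'\oplus V''$ as evenly as possible and put $P_i=S^{r-i}V'\otimes S^iV''$. Each of these $r+1$ pieces has dimension at least $D_r(\lfloor p/2\rfloor)$. By (3.3) there are at least $8rW^2$ full patches.

Assign the exceptional patches to $P_0$. For each ordered pair $(i,j)$ with $|i-j|=1$, assign to $P_i$ a reserve of $2W^2$ pairs of full patches, labelled $(i,j)$. This puts mass at most $4W^3+NW$ in each piece. Distribute the other patches to $P_0,P_1,\dots$ in turn, so that the mass in $P_0\oplus\dots\oplus P_i$ exceeds its dimension by some $c_i\in[0,W)$. This is possible by (3.3), and $c_r=0$. For each $i<r$, call *active* $W^2+c_i$ of the pairs labelled $(i,i+1)$ and $W^2$ of those labelled $(i+1,i)$.

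Let $L_\tau$ multiply $P_j$ by $\tau^{2j^2}$. Place the exceptional patches in $V'$. Place an inactive full patch assigned to $P_i$ by $g'+\tau^{-4i}g''$, where $g'$ and $g''$ map into $V'$ and $V''$. Up to a constant, its component in $P_j$ has order $2(j-i)^2$. Its limit is thus an arbitrary placement in $P_i$.

For an active pair labelled $(i,i\pm1)$, put $u=-4i\mp1$ and use $g_1'+\tau^ug_1''$ and $g_2'+2\tau^ug_2''$. On the first variables $z_1,z_2$ of the two patches, require $g_1'z_1=g_2'z_2=a$ and $g_1''z_1=g_2''z_2=b$. Up to a constant, the orders are now $0$ in $P_i$, $1$ in $P_{i\pm1}$, and at least $3$ elsewhere.

Replace the basis vector $z_2^r$ by $z_2^r-2^iz_1^r$. Its component in $P_j$ carries the factor $2^j-2^i$, so its limit is a generic point of $P_{i\pm1}$. The other basis vectors tend to a placement in $P_i$ of one patch, namely the two full patches glued along a variable.

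The limit map is block diagonal. Each $P_i$ has received mass exactly $\dim P_i$, including at least $W^2$ points. Its patches have mass at most $W$ and width at most $2d$, and their parameters are unrelated. Lemma 1 applies to the patches other than these points, and the points complete them to a basis. Every diagonal block is therefore generically invertible. ∎

### 3.2 Multilinear spaces

When $r$ and $p/d$ are fixed, there are too few patches to release so many points. We shall instead overfill the pieces slightly and move all the excess into a smaller problem of the same kind. The next lemma uses the slicing familiar from [1].

**Lemma 2** *Let $P=V_1\otimes\dots\otimes V_r$ with all $\dim V_s\ge u\ge2d$, and put $\eta=2d/u$. A family of width at most $d$ is independent if its mass is at most $(1-\eta)\dim P$. It is spanning if its mass is at least $(1+\eta)\dim P$.*

PROOF. We prove this by induction on $r$, with $\sum_{k=1}^{r-1}(d/u)^k$ in place of $\eta$. The case $r=1$ is clear.

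Write $P=V_1\otimes P'$, a sum of copies of $P'$. A monomial patch has the form $\bigoplus_ix_i\otimes E_i$, with slices $E_i$ of mass at most $d^{r-1}$. Treat the patches in turn and send the $x_i$ to distinct basis vectors of $V_1$. Give the largest slice to the least loaded copy of $P'$, the second largest to the next, and so on.

The loads then never differ by more than $d^{r-1}\le(d/u)^{r-1}\dim P'$. The slices in one copy come from different patches, so the induction hypothesis applies to each copy. ∎

A *system* consists of finitely many pieces and monomial patches. Each patch has a *home* piece and possibly a different *outlet* piece, and it is mapped by the sum of its placements in them. The parameters of an outlet placement are used nowhere else. Home placements may share parameters, but only when their homes differ. The system is perfect if the resulting map is generically bijective.

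Passing unused conditions to another piece, as we do next, resembles the differential Horace method [3].

**Lemma 3** *Let $P$ be a piece that is no patch's outlet. Suppose that the patches with home $P$ are spanning and have total mass $M$, and that those without outlet are independent. Then those with an outlet have monomial subspaces $H_\ell$, of total mass $M-\dim P$, with the following property. Delete $P$ and its patches, and make each $H_\ell$ a patch without outlet, whose home is the former outlet. If the new system is perfect, so is the old one.*

PROOF. Fix generic home placements. The kernel of the map onto $P$ projects injectively to a subspace $H$ of the sum of the patches with home $P$ that have an outlet. The whole map is bijective exactly when $H$ and the patches with other homes map bijectively onto the other pieces.

Rescale the variables before applying the outlet placements. This makes $H$ tend to a monomial subspace $\bigoplus H_\ell$ and changes nothing else. There are finitely many such subspaces, so one of them occurs for a Zariski dense set of home placements. If the corresponding new system is perfect, its determinant is nonzero at some member of that set, for suitable outlet placements. The old map is then bijective for small $\tau$. ∎

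We call this operation *eliminating* $P$, and we call $M-\dim P$ its *excess*.

**Proposition 2** *For each $r$ there is a $c$ such that, if $q\ge cd$, every family of width at most $d$ and mass $q^r$ for $(\mathbb C^q)^{\otimes r}$ is perfect. Consequently, families of smaller mass are independent and families of larger mass are spanning.*

PROOF. The second assertion follows from the first by adding points or passing to subspaces. We prove the first by induction on $d$. For $d=1$ it holds for every $q$.

Put $m=5^{r+1}$, $u=\lfloor q/(2m)\rfloor$, $q_0=\lceil2q/m\rceil$ and $\eta=2d/u$. For large $c$ we have $u\le q_0\le5u$ and $q\le3mu$, and $\eta$ is as small as we wish in terms of $r$. Decompose

$$\mathbb C^q=U_1\oplus\dots\oplus U_m\oplus Z_0\oplus\dots\oplus Z_{r+1},$$

where $\dim U_a=u$, $\dim Z_0=q_0$ and $\dim Z_b\ge u$. The tensor power splits into pieces. We call a piece *ordinary* unless it is some $U_a^{\otimes r}$ or $Z_b^{\otimes r}$. Let $L_\tau$ multiply $P$ by $\tau^{\psi(P)}$, where $\psi=0$ on ordinary pieces, $\psi(U_a^{\otimes r})=1$ and $\psi(Z_b^{\otimes r})=1-2r$. We take all patches to be monomial. Besides placing a patch in a single piece, we can use two kinds of limit.

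*Whole patches.* Let $P$ be ordinary or some $U_a^{\otimes r}$, and suppose that it has no factor $Z_b$. In factor $s$ use $g_s'+\tau^\nu g_s''$, where $g_s'$ maps to the $s$-th factor of $P$, $g_s''$ maps to $Z_b$, and $r\nu+1-2r=\psi(P)$. The components in $P$ and $Z_b^{\otimes r}$ have order $\psi(P)\le1$. All others have order at least $\nu>1$. Hence either of these two pieces can be the home, with the other as outlet.

*Split patches.* In each factor divide the variables into $m$ labelled classes of size at most $\lceil d/m\rceil$. This divides the patch into $m^r$ blocks. Use $g_s'+\tau^2g_s''$, where $g_s'$ maps class $a$ to $U_a$ and $g_s''$ maps to $Z_0$. In the limit, block $(a_1,\dots,a_r)$ has home $U_{a_1}\otimes\dots\otimes U_{a_r}$. The diagonal blocks $(a,\dots,a)$ have outlet $Z_0^{\otimes r}$, and the others have none. Different diagonal blocks use disjoint variables, so their outlet parameters are unrelated.

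Split a subfamily whose mass lies between $\frac12(mu)^r$ and $\frac12(mu)^r+d^r$. Permute the labels at random, independently for each patch and factor. The mass received by each of the $m^r$ homes has mean within $d^r$ of $u^r/2$ and variance at most $d^ru^r$. By Chebyshev's inequality, some choice puts all these masses in $[0.4u^r,0.6u^r]$. We assign the remaining patches whole, in three stages.

First, bring the mass of each ordinary piece $P$ into the interval $[(1+\eta)\dim P,(1+2\eta)\dim P]$. Give the added patches an outlet $Z_b^{\otimes r}$, where $1\le b\le r+1$ and $Z_b$ is not a factor of $P$. Lemmas 2 and 3 eliminate these pieces, with total excess at most $2\eta q^r<u^r/10$.

Second, treat each $Z_b^{\otimes r}$ with $b\ge1$ in the same way, counting the mass it has received and using the outlet $U_1^{\otimes r}$. The total excess is again below $u^r/10$. Patches do not run out in these two stages. Indeed, every piece not yet treated holds less than its dimension, and $Z_0^{\otimes r}$, of dimension at least $u^r$, is still empty.

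Third, the mass now left is $mu^r+q_0^r=m(1+\theta)u^r$, where $1/m\le\theta\le1/5$. Assign the unused patches, without outlet, so that each $U_a^{\otimes r}$ holds a mass within $md^r$ of $(1+\theta)u^r$. This exceeds $(1+\eta)u^r$, while the part without outlet is at most $0.9u^r$. These pieces can therefore be eliminated too.

What remains is a family of mass $q_0^r$ and width at most $d'=\lceil d/m\rceil<d$ for $Z_0^{\otimes r}$. Either $d'=1$, or $d'\le2d/m$ and so $q_0\ge cd'$. It is perfect by induction. ∎

### 3.3 Bounded degree

To return to symmetric powers, we need a spanning statement for pieces that are not multilinear.

**Lemma 4** *Given $r$ and $\eta>0$, there is a $C$ with the following property. Let $P=\bigotimes S^{\gamma_s}V_s$, with $\sum\gamma_s=r$ and $Cd\le q\le\dim V_s\le2q$. Then every family of full patches of width at most $d$ and mass at least $(1+\eta)\dim P$ is spanning.*

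PROOF. Take a maximal independent subfamily, and let $U$ be its image under an injective placement. By maximality, $U$ meets $\bigotimes S^{\gamma_s}Y_s$ nontrivially for all $d$–dimensional subspaces $Y_s\subseteq V_s$. This condition is closed and invariant under $G=\prod GL(V_s)$.

A connected solvable algebraic group acting on a nonempty projective variety has a fixed point [7]. So the closure of the orbit of $U$ contains a subspace $U_0$ fixed by the upper triangular matrices. Such a subspace is monomial and is closed under replacing a variable by an earlier variable of the same $V_s$. It contains a monomial in the last $d$ variables of the $V_s$. Hence it contains every monomial that avoids those variables.

The other monomials lie in the images, under multiplication, of at most $r$ spaces $T=Y\otimes V_{s_2}\otimes\dots\otimes V_{s_r}$, where $Y\subseteq V_{s_1}$ has dimension $2d$. Each has dimension at most $2d(2q)^{r-1}$. The unused patches have mass at least $\eta q^r/r!$, which exceeds this by an arbitrarily large factor when $C$ is large.

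Suppose that half of this mass lies in patches of width below $r$. Each of them has mass at most $r^r$ and contains a point. These points suffice to span $P/U_0$.

Otherwise, half of it lies in patches of width $e\ge r$. Each contains a subspace $X_1X_2\cdots X_r$, where the $X_a$ are spanned by disjoint sets of $\lfloor e/r\rfloor$ variables. This subspace has at least a fraction $(2r)^{-r}$ of the mass of the patch. Any placement of $X_1\otimes\dots\otimes X_r$ in $T$, followed by multiplication, extends to a placement of the patch. Give each $T$ such subspaces of total mass at least $2\dim T$. They span $T$ by Lemma 2 with $u=2d$.

In both cases $U_0$ and the unused patches span $P$. By openness, the same holds with some translate of $U$ in place of $U_0$. ∎

**Proposition 3** *For each $r$ there are $C_r,\eta_r>0$ such that an admissible family is good if $p\ge C_rd$ and its exceptional patches have total mass at most $\eta_rp^r$.*

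PROOF. Put $k=r(r+1)$, $q=\lfloor p/(k+1)\rfloor$ and $\eta=\eta_r=\frac14(2k+2)^{-r}$. For large $C_r$ we have $4\eta p^r\le q^r$. Write $\mathbb C^p=V_0\oplus\dots\oplus V_k$, with $\dim V_s=q$ for $s\ge1$ and $q\le\dim V_0\le2q$.

Partition $\{1,\dots,k\}$ into sets $I_0,\dots,I_r$ of size $r$, with indicator vectors $h_0,\dots,h_r$. We call the multilinear pieces $P_{h_b}$ *hubs*. Let $L_\tau$ multiply $P_\gamma$ by $\tau^{\psi(\gamma)}$, where

$$\psi(\gamma)=\|\gamma\|^2-k\,[\gamma\text{ is a hub}].$$

The support of any other $\beta$ misses some $I_b$ and contains no $I_{b'}$. Place a patch by

$$\sum_{s:\beta_s>0}\tau^{-2\beta_s}g_s+\sum_{s\in I_b}\tau^\nu g_s,\qquad\nu=\frac{k-\|h_b-\beta\|^2}{r}\ge0,$$

where $g_s$ maps to $V_s$. Up to a constant, the order of its component $\gamma$ is

$$\|\gamma-\beta\|^2+\nu\sum_{s\in I_b}\gamma_s-k\,[\gamma=h_b].$$

This vanishes at $\beta$ and $h_b$ and is positive elsewhere. So a patch can have home $P_\beta$ and outlet $P_{h_b}$. Similarly, $\sum_{s\in I_b\cup I_0}g_s$ gives home $P_{h_b}$ and outlet $P_{h_0}$, and $\sum_{s\in I_0}g_s$ gives home $P_{h_0}$ alone.

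To each piece $P$ that is not a hub, assign full patches with one hub as outlet and with mass between $(1+\eta)\dim P$ and $(1+2\eta)\dim P$. Lemmas 3 and 4 eliminate these pieces, with total excess at most $2\eta p^r\le q^r/2$.

For $b\ge1$, add to $P_{h_b}$ full patches with outlet $P_{h_0}$ until its mass reaches $q^r$. Proposition 2 and Lemma 3 eliminate these hubs. There are enough full patches for both stages, since $3\eta p^r+rd^r\le q^r$.

Assign all remaining patches, including the exceptional ones, to $P_{h_0}$. It now holds mass $q^r$ in patches of width at most $2d$, so Proposition 2 applies. The exceptional patches were placed in $\bigoplus_{s\in I_0}V_s$, which lies in a hyperplane. ∎

## 4 Maximal rank and minimal norm interpolation

### 4.1 All degrees

Between the two cases above we use the Horace method [3, 13]. To *cut* a monomial patch at a variable $y$ is to divide it into two parts. Its *trace* is spanned by its monomials free of $y$. Its *link* is spanned by its other monomials, each divided by $y$. A full patch $S^r\mathbb C^e$ has trace $S^r\mathbb C^{e-1}$ and link $S^{r-1}\mathbb C^e$. Traces and links of all other patches count as exceptional, and zero patches are discarded.

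**Lemma 5** *Cut some patches of a family for $S^rV$, and let $V'\subset V$ be a hyperplane. Suppose that the traces and the uncut patches are perfect for $S^rV'$, and that the links are good for $S^{r-1}V$. Then the family is perfect for a placement that puts all uncut patches in $V'$.*

PROOF. Map the variables at which we cut into $V$, and all other variables into $V'$. Differentiation along a functional $\xi$ with kernel $V'$ maps $S^rV$ onto $S^{r-1}V$, with kernel $S^rV'$. The matrix of the placement is therefore block triangular. One diagonal block places the traces and the uncut patches. The other places the links, up to factors that are nonzero when $\xi$ does not vanish on the images of the cut variables.

The first block is generically invertible. So is the second, because the exceptional links can be placed arbitrarily in $V'$, and every subspace of $V$ has a basis with all but one vector in $V'$. ∎

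**Lemma 6** *Let $1\le i\le\min(e_1,e_2)$. Two full patches of widths $e_1$ and $e_2$ have as a limit a single monomial patch of width $e_1+e_2$ and the same total mass, whose link at one variable has mass $D_{r-1}(i)$.*

PROOF. Take the first $i$ variables of the patches to be $z_1,\dots,z_i$ and $z_a+\tau^{i+1-a}z_a'$, $1\le a\le i$, respectively. For each monomial $z^\alpha$ in these variables, subtract its first copy from its second. The leading term is a nonzero multiple of $z^\alpha z_a'/z_a$, where $a$ is the largest index occurring in $\alpha$. The limits of the remaining basis vectors are distinct monomials free of the $z_a'$. The link at $z_i'$ thus consists of all forms of degree $r-1$ in $z_1,\dots,z_i$. ∎

We call this replacement a *merger*.

**Theorem 1** *For every $\varepsilon>0$ and every $r$ there are constants $C_\varepsilon$ and $C_r$ with the following property. Let $1\le d_\ell\le d$, and suppose that one of these conditions holds:*

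(a) $p\ge C_\varepsilon d^{1+\varepsilon}$;

(b) $p\ge C_rd$;

(c) $p\ge12d^3$.

*Then (1.2) holds for every $n$ and all $B_1,\dots,B_n$ outside a proper algebraic set. The constant $C_\varepsilon$ depends only on $\varepsilon$, so (a) and (c) cover every degree.*

PROOF. Part (b) follows from Proposition 3.

In part (c) the case $d=1$ concerns only points. For $d\ge2$ put $w=D_r(d)\ge3$. The formula $D_r(a)=\prod_{i<r}\frac{a+i}{1+i}$ gives $D_r(a)D_r(b)\le D_r(ab)$ and

$$D_r(6d^3)\ge6\cdot\tfrac{49}{9}\,D_r(d^3)\ge32w^3+4w.$$

This gives (3.3) with $W=2w$ and $N\le1$.

For part (a), fix $\varepsilon\le1$ and denote the given parameters by $p_0$ and $d_0$. By (c), and after renaming $\varepsilon$, it suffices to treat large $d_0$ with $d_0^{1+3\varepsilon}\le p_0\le12d_0^3$. Put $\Lambda=d_0^\varepsilon$ and $r_0=\lceil9/\varepsilon\rceil$.

*Terminal cases.* Consider an admissible family of type $(p,r,d)$ with $p\ge\Lambda d$, $r\ge r_0$ and at most $d_0^7$ exceptional patches. We claim that it is good if $r=r_0$ or $r\ge\varepsilon d/10$.

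If $r=r_0$, its exceptional mass is at most $d_0^7(2/\Lambda)^{r_0}p^{r_0}$, so Proposition 3 applies.

If $r\ge\varepsilon d/10$, put $a=2d$ and $W=D_r(a)$. We have $D_r(b+1)=\prod_{j\le b}(1+r/j)$. The usual binomial estimate and the concavity of the logarithm give, for every positive integer $C$,

$$\log W\le a\big(1+\log(1+r/a)\big),\qquad\log D_r(Ca+1)\ge a\log(1+r/a)\sum_{i\le C}\frac1i.$$

Since $r/a\ge\varepsilon/20$, some $C$ depending only on $\varepsilon$ gives $D_r(Ca+1)\ge W^3$. Comparing the first $r_0$ factors in the product formula, we get

$$D_r(\lfloor p/2\rfloor)\ge\Big(\frac{\Lambda}{9Cr_0}\Big)^{r_0}W^3\ge d_0^8W^3.$$

So Proposition 1 applies, and the claim is proved.

By this claim and (b), we may assume that the given degree lies between $r_0$ and $d_0$. We reduce the given family to terminal cases while preserving

$$p\ge\Lambda r^\varepsilon d^{1+\varepsilon}.\tag{4.4}$$

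Each step applies Lemma 5 after at most $d_0^3$ mergers, and lowers $p+r$ by one in both resulting families. No family that arises therefore has more than $1+13d_0^6\le d_0^7$ exceptional patches.

*One step.* Suppose that (4.4) holds and $r_0<r<\varepsilon d/10$. Let the current ambient dimension $j$ lie in $[p/2,p]$. Any $d_0^8$ patches of width at most $2d$ have total mass at most $\delta D_r(j)$ and total link mass at most $\delta D_{r-1}(j)$. Here $\delta=d_0^8(6/\Lambda)^{r_0}$, which tends to zero as $d_0$ grows.

We first cut either all exceptional patches or none. Throughout the step, let $\Delta$ be $D_{r-1}(j)$ minus the mass of the links obtained so far. Scan the full patches in order of nonincreasing width, stopping when $\Delta=0$. Cut a patch if its link has mass at most $\Delta$, and otherwise set it aside.

Whenever two patches have been set aside, take the largest $i$ with $D_{r-1}(i)\le\Delta$. This $i$ is smaller than both their widths. Merge them by Lemma 6 and cut at the variable given there.

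At the first merger $\Delta<d^r$. Since $D_{r-1}(i+1)\le rD_{r-1}(i)$, each merger multiplies $\Delta$ by at most $1-1/r$. So there are at most $r^2\log d+1\le d_0^3$ mergers.

The scan does reach $\Delta=0$. Indeed, $D_{r-1}(e)/D_r(e)=r/(e+r-1)$, so the links of all full patches have mass at least

$$(1-\delta)\,\frac{j+r-1}{d+r-1}\,D_{r-1}(j)>(1+\delta)D_{r-1}(j),$$

and those set aside account for at most $\delta D_{r-1}(j)$. The links thus form an admissible family of type $(j,r-1,d)$. The traces and the uncut patches form one of type $(j-1,r,d)$, with which we continue.

*Lowering the width.* Starting at $j=p$, perform $m=\lceil(1+\varepsilon/2)p/d\rceil$ steps without cutting the existing exceptional patches. Suppose that a full patch of width $d$ survives a step. Consider the first moment in that step at which $\Delta<D_{r-1}(d)$. By then, patches of width $d$ have been cut with link mass at least

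$$(1-\delta)D_{r-1}(j)\ge(1-\delta)(1-rm/p)D_{r-1}(p)\ge(1-\delta)(1-\varepsilon/5)D_{r-1}(p).$$

Initially their total link mass is at most $\frac r{d+r-1}D_r(p)\le\frac pdD_{r-1}(p)$. Since $(1+\varepsilon/2)(1-\delta)(1-\varepsilon/5)>1$, none survives all $m$ steps.

Perform two more steps, now cutting all exceptional patches. The final family is admissible of type $(p',r,d-1)$, where

$$p'=p-m-2\ge p\Big(1-\frac{1+3\varepsilon/4}{d}\Big)\ge p\max\big\{(1-1/d)^{1+\varepsilon},\,(1-1/r)^\varepsilon\big\}.$$

The last inequality uses $(1-x)^\varepsilon\le1-\varepsilon x$ and $d>10r/\varepsilon$. Hence the final family and all the families of links satisfy (4.4), and they are good by induction on $p+r$.

Applying Lemmas 5 and 6 in reverse order shows that the starting family is perfect. Its exceptional patches were uncut in the first step, so it is good. ∎

The exponent in (a) cannot be lowered below one, and the order in (b) is optimal. Indeed, let $d,r\ge2$ and $p=2d-1$. The ranges of two generic $p\times d$ matrices share a line, so $\dim\mathcal H_r<2D_r(d)\le D_r(p)$.

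### 4.2 Examples per task and transfer

We now return to real inputs and write $w_\ell=D_r(d_\ell)$.

**Corollary 1** *Under any condition of Theorem 1, let the $B_\ell$ be generic, and observe task $\ell$ at $m_\ell$ generic inputs, chosen separately for each task. Then the Gram matrix has rank*

$$\min\Big\{D_r(p),\ \sum_\ell\min(m_\ell,w_\ell)\Big\}.$$

*Minimal norm interpolation recovers every $f\in\mathcal H_r$ if and only if $m_\ell\ge w_\ell$ for all $\ell$, or $\sum_\ell\min(m_\ell,w_\ell)\ge D_r(p)$.*

PROOF. Rado's theorem [16] concerns sets of vectors $A_1,\dots,A_M$. It states that the largest independent selection of at most one vector from each set has size $\min_J(\operatorname{rank}\bigcup_{j\in J}A_j+M-|J|)$. Take $m_\ell$ copies of $\{(B_\ell x)^r:x\in\mathbb R^{d_\ell}\}$, and apply Theorem 1 to every subset $I$ of the tasks. The generic rank is

$$\min_I\Big(\min\Big\{D_r(p),\sum_{\ell\in I}w_\ell\Big\}+\sum_{\ell\notin I}m_\ell\Big),$$

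which equals the stated value. Every $f$ is recovered exactly when this rank is $\dim\mathcal H_r$. ∎

For $n$ tasks of equal dimension, exactly $\min\{D_r(d),\lceil D_r(p)/n\rceil\}$ examples per task are therefore needed.

Finally, expanding the exponential in (1.1) shows that every element of the Gaussian RKHS has the form

$$f_\ell(x)=e^{-\sigma\|B_\ell x\|^2}\sum_{r\ge0}f_{\ell,r}(x),\qquad f_{\ell,r}=F_r\circ B_\ell,$$

where $F_r$ is a form of degree $r$. Every finite sequence of forms $F_r$ occurs.

**Corollary 2** *Let $d_\ell=d<p$, assume (a) or (c), and let $r^*$ be the largest $r$ with $D_r(p)\le nD_r(d)$. For almost all $B_1,\dots,B_n$ the following holds. If $r\le r^*$, the terms $f_{1,r},\dots,f_{n,r}$ determine the term of degree $r$ of every further task, whatever its matrix. If $r>r^*$, they can be any $n$ forms of degree $r$.*

PROOF. The ratio $D_r(p)/D_r(d)$ increases with $r$ and tends to infinity. By Theorem 1, the map $F_r\mapsto(F_r\circ B_\ell)_\ell$ is injective for $r\le r^*$ and surjective for $r>r^*$. The excluded matrices form a countable union of null sets. ∎

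## 5 Conclusions and future directions

We have shown that generic polynomial and Gaussian multi–task kernels impose only those relations between tasks that a dimension count forces. The feature dimension required is linear in the input dimension for each degree, and almost linear for all degrees at once.

Several questions remain. The conjecture in [9] predicts the same conclusion for all $p\ge2d$, and even a bound $p\ge Cd$ with an absolute constant is open. Our results concern exact relations and noiseless data. Lower bounds on the nonzero eigenvalues of the Gram matrix would show how stable the transfer is under noise. It would also be useful to treat structured matrices $B_\ell$, such as those defined by a graph of tasks in [14].
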